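# Critical values for sequential change-point detection in a nonlinear model: a threshold at three parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the false alarm probability of the weighted CUSUM test based on nonlinear least squares residuals, uniformly over a compact convex parameter set. The critical values computed for an interior parameter are shown to be valid on the whole set, whatever its shape, if and only if the model has at most three parameters. For $q\ge4$ parameters we give valid critical values, and we determine the smallest model-free one up to $o(1)$ as $q\to\infty$. The main tool is a new Gaussian inequality. In dimension three, it says that projecting a normal observation onto any closed convex set containing its mean stochastically reduces the error of every linear function. This is false in dimension four.

## 1. Introduction

We want to know when a real-time test for a change in the model $Y_i=f(X_i;\beta)+\varepsilon_i$ keeps its level for all values of the unknown parameter $\beta$. Nonlinear models are fitted over a restricted set $\Theta$: rates are positive, compartments are ordered, amplitudes are bounded. The user does not know how close $\beta$ is to the boundary of $\Theta$.

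Monitoring after a historical sample goes back to Chu et al. (1996). For a linear model with intercept, Horváth et al. (2004) showed that the weighted CUSUM of the residuals has a model-free limit, and Hušková and Kirch (2012) studied its bootstrap. Ciuperca (2012) carried the test over to nonlinear models with $\Theta$ compact and $\beta$ a fixed interior point. She found that the limit then depends on $f$, on the design and on $\beta$. This raises a question which, to our knowledge, has not been asked: is there one critical value that works for all models and all $\beta\in\Theta$?

Near the boundary, the least squares estimator behaves like the projection of a Gaussian vector onto a convex set (Geyer, 1994; Andrews, 1999; see Lee et al., 2026, for explicit expansions). The CUSUM depends on this projection through a single linear function. We are thus led to an old problem of restricted estimation: does projection improve the estimation of *every* linear function of a normal mean?

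Rueda and Salvador (1995) proved that it does, in mean square, under one or two linear inequalities. Rueda et al. (1997) obtained stronger comparisons for one restriction, and Kelly (1989) proved stochastic improvement of the coordinates under a simple order. Shinozaki and Chang (1999) showed that, for independent coordinates restricted to the orthant, mean square improvement holds exactly up to dimension four. Fernández et al. (1999) found failures for order restrictions and for circular cones of large enough dimension. The recent no-harm theorem of Freyberger and Kappenberg (2026) also concerns quadratic loss and at most two inequalities.

Here we settle this problem for general convex sets, in the stochastic order. Improvement always holds in dimension three, and hence under three linear inequalities in any dimension. It can fail in dimension four. The same threshold governs the CUSUM test.

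Section 2 gives the assumptions. Sections 3 and 4 state the results below and above the threshold, and Section 5 applies them to two examples. Section 6 contains the proofs, which use the lemmas of the Appendix.

## 2. Model and notations

Under the hypothesis of no change,
$$Y_i=f(X_i;\beta)+\varepsilon_i,\qquad i=1,\dots,m+T_m,\qquad \beta\in\Theta\subset\mathbb R^q .$$
We write $P_\beta$ for the corresponding probability. The horizon satisfies $T_m/m\to T\in(0,\infty]$, and $T_m=\infty$ is allowed. Let $\dot f$ and $\ddot f$ be the gradient and Hessian of $f$ in $\beta$, and put
$$A(\beta)=E[\dot f(X;\beta)],\qquad B(\beta)=E[\dot f(X;\beta)\dot f(X;\beta)^\top],\qquad D(\beta)=[A(\beta)^\top B(\beta)^{-1}A(\beta)]^{1/2}.$$
The following assumptions hold throughout.

**(A1)** The pairs $(X_i,\varepsilon_i)$ are i.i.d., $\varepsilon_i$ is independent of $X_i$, $E\varepsilon_i=0$ and $E\varepsilon_i^2=\sigma^2\in(0,\infty)$.

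**(A2)** $\Theta$ is compact and convex with nonempty interior. The function $f(x;\cdot)$ is $C^2$ on a neighbourhood of $\Theta$, and $M(X)=\sup_{\beta\in\Theta}(\|\dot f(X;\beta)\|+\|\ddot f(X;\beta)\|)$ is square integrable.

**(A3)** $B(\beta)$ is positive definite on $\Theta$, and $E[f(X;\beta)-f(X;\beta')]^2>0$ for $\beta\ne\beta'$ in $\Theta$.

The number $D(\beta)$ is the $L^2$ norm of the projection of the constant $1$ onto the span of the components of $\dot f(X;\beta)$. Thus $0\le D\le1$, and $D=1$ for a model with intercept.

Let $\hat\beta_m$ be a measurable minimiser of $\sum_{i\le m}[Y_i-f(X_i;b)]^2$ over $b\in\Theta$. Set $\hat\varepsilon_i=Y_i-f(X_i;\hat\beta_m)$ and $\hat\sigma_m^2=(m-q)^{-1}\sum_{i\le m}\hat\varepsilon_i^2$. For a fixed $\gamma\in[0,1/2)$, the statistic of Ciuperca (2012) is
$$Z_\gamma(m)=\frac1{\hat\sigma_m}\sup_{1\le k\le T_m}\frac{\big|\sum_{i=m+1}^{m+k}\hat\varepsilon_i\big|}{\sqrt m\,g(k/m)},\qquad g(t)=t^\gamma(1+t)^{1-\gamma}.$$
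We estimate $D$ by $\hat D_m\in[0,1]$, obtained by replacing $A$ and $B$ with their historical averages at $\hat\beta_m$, using a generalised inverse if necessary.

Below, $N\sim\mathcal N(0,1)$ has density $\varphi$ and distribution function $\Phi=1-\bar\Phi$, and $G\sim\mathcal N(0,I_q)$. The Wiener process $W$ is independent of both. Define
$$S(x)=\sup_{0<t<T}\frac{|W(t)-xt|}{g(t)},\qquad F(c,x)=P[S(x)\le c],\qquad \eta_q=\frac{G_1+\|G\|}2 .$$
Fix $\alpha\in(0,1)$. For $d\in[0,1]$, let $c_\alpha(d)$ and $c_{\alpha,q}(d)$ be the $(1-\alpha)$ quantiles of $S(dN)$ and $S(d\eta_q)$. By Lemma 7.1 they are unique, and they are continuous and nondecreasing in $d$.

Finally, $\Pi_K$ is the Euclidean projection onto a closed convex set $K$. It is 1-Lipschitz, and $\Pi_Kz$ is the unique point of $K$ such that
$$(z-\Pi_Kz)^\top(w-\Pi_Kz)\le0\quad\text{for all }w\in K.\tag{1}$$

## 3. Test by weighted CUSUM, with at most three parameters

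We first approximate the null distribution on the whole of $\Theta$, for any $q$. Put
$$K_m(\beta)=\sqrt m\,\sigma^{-1}B(\beta)^{1/2}(\Theta-\beta),\qquad \xi_m(\beta)=A(\beta)^\top B(\beta)^{-1/2}\,\Pi_{K_m(\beta)}G .$$

**Theorem 3.1.** *For every continuous function $c:[0,1]\to\mathbb R$, as $m\to\infty$,*
$$\sup_{\beta\in\Theta}\Big|P_\beta\big[Z_\gamma(m)\le c(\hat D_m)\big]-E\,F\big(c(D(\beta)),\xi_m(\beta)\big)\Big|\to0 .$$

At a fixed interior point, the limit of $Z_\gamma(m)$ is therefore $S(DN)$, and the natural critical value is $c_\alpha(\hat D_m)$.

**Remark 1.** The process $W(t)-DNt$ has the same covariance as $(1+D^2t)W(t/(1+D^2t))$. The substitution $y=t/(1+D^2t)$ gives
$$S(DN)\overset{\mathcal L}=\sup_{0<y<1/(D^2+1/T)}\frac{|W(y)|}{y^\gamma\,(1+y-D^2y)^{1-\gamma}} .$$
So $c_\alpha(1)$ is the linear-model critical value of Horváth et al. (2004). In Theorem 3.1 of the arXiv version of Ciuperca (2012), the factor $1+y-D^2y$ has exponent $1$ instead of $\gamma-1$. This makes the critical values too large when $D<1$. We use the corrected values.

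Near the boundary, $\xi_m(\beta)$ is in general neither normal nor centred. Our main tool bounds it for every possible shape of $\Theta$.

**Theorem 3.2.** *Let $q\ge3$, let $K\subset\mathbb R^q$ be closed and convex with $0\in K$, and let $e$ be a unit vector. Then*
$$P\big[|e^\top\Pi_KG|>s\big]\le P[\eta_q>s]\qquad\text{for all }s>0 .$$
*For $q=3$, the right-hand side equals $P[|N|>s]$.*

The last identity is classical. By Archimedes' theorem, $U=G_1/\|G\|$ is uniform on $[-1,1]$ when $q=3$. Hence $(1+U)/2$ and $|U|$ have the same law, and both are independent of $\|G\|$.

Call a set *three-constrained* if it has the form $\{z\in\mathbb R^q:Rz\in C\}$, where $R$ is a $3\times q$ matrix and $C\subset\mathbb R^3$ is closed and convex. This covers all closed convex sets when $q\le3$, and all intersections of three half-spaces for any $q$.

**Corollary 3.1.** *If $K$ is three-constrained and $0\in K$, then for all $v\in\mathbb R^q$ and $s>0$,*
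$$P\big[|v^\top\Pi_KG|>s\big]\le P\big[|v^\top G|>s\big].$$

By a linear change of variables, this applies to any normal vector with known nonsingular covariance whose mean lies in a three-constrained set. The restricted maximum likelihood estimator of every linear function is then at least as good as the unrestricted one, for every loss that increases with the absolute error.

**Theorem 3.3.** *(i) If $q\le3$, then*
$$\lim_{m\to\infty}\ \sup_{\beta\in\Theta}P_\beta\big[Z_\gamma(m)>c_\alpha(\hat D_m)\big]=\alpha .$$
*In particular, the linear-model value $c_\alpha(1)$ gives asymptotic level $\alpha$ uniformly on $\Theta$.*

*(ii) Let $q$ be arbitrary and let $\Theta_0\subset\Theta$ be compact. Suppose that $\Theta$ coincides with a three-constrained set in a neighbourhood of each point of $\Theta_0$. Then*
$$\limsup_{m\to\infty}\ \sup_{\beta\in\Theta_0}P_\beta\big[Z_\gamma(m)>c_\alpha(\hat D_m)\big]\le\alpha .$$

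For a polytope $\Theta$, part (ii) applies whenever at most three inequalities are active at each point of $\Theta_0$.

## 4. Test by weighted CUSUM, with four parameters or more

In dimension four the comparison can be reversed. It suffices to take a thin cone and to place the true parameter on its axis, away from the apex.

**Proposition 4.1.** *Let $q\ge4$. For $a>0$, let $\xi^a$ be the first coordinate of the projection of $G$ onto*
$$K^a=\{(x,y)\in\mathbb R\times\mathbb R^{q-1}:\ \max_j|y_j|\le\sqrt a+ax\}.$$
*For each $s>0$, we have $P[|\xi^a|>s]>P[|N|>s]$ when $a$ is small enough. Moreover, let $h$ be even, continuous and nonincreasing on $[0,\infty)$, with $h(0)>0=h(\infty)$. Then $Eh(\xi^a)<Eh(N)$ when $a$ is small enough.*

As a consequence, Theorem 3.3(i) fails for essentially every regression function.

**Theorem 4.1.** *Let $q\ge4$, and suppose that $A$ is not identically zero on $\Theta$. For all $\alpha$, $\gamma$ and $T$, there is a polytope $\Theta'\subset\Theta$ with nonempty interior such that, in the model with parameter set $\Theta'$,*
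$$\liminf_{m\to\infty}\ \sup_{\beta\in\Theta'}P_\beta\big[Z_\gamma(m)>c_\alpha(\hat D_m)\big]>\alpha .$$

Theorem 3.2 tells us how to restore the level. Let $c^*_{\alpha,q}$ be the infimum of the constants $c$ such that
$$\limsup_{m\to\infty}\ \sup_{\beta\in\Theta}P_\beta[Z_\gamma(m)>c]\le\alpha$$
in every $q$-parameter model satisfying (A1)–(A3). Put $\kappa=(1+1/T)^{\gamma-1}$, with $1/\infty=0$.

**Theorem 4.2.** *(i) For every $q\ge3$,*
$$\limsup_{m\to\infty}\ \sup_{\beta\in\Theta}P_\beta\big[Z_\gamma(m)>c_{\alpha,q}(\hat D_m)\big]\le\alpha .$$

*(ii) If $q\le3$, then $c^*_{\alpha,q}=c_\alpha(1)$. If $q\ge4$, then $c_\alpha(1)<c^*_{\alpha,q}\le c_{\alpha,q}(1)$.*

*(iii) As $q\to\infty$, both $c^*_{\alpha,q}$ and $c_{\alpha,q}(1)$ are equal to*
$$\kappa\left[\frac{\sqrt q}2+\Phi^{-1}(1-\alpha)\sqrt{\frac38+\frac1T}\,\right]+o(1).$$

The lower bound in (iii) comes from a linear model with a fixed boundary parameter. In that model, the limiting false alarm probability of the test using $c_\alpha(1)$ tends to one as $q\to\infty$.

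**Remark 2.** Convexity is needed in Corollary 3.1. Let $K\subset\mathbb R^2$ be the union of the two lines through $0$ at angles $\pm\theta$ to the first axis. The first coordinate of the nearest point to $G$ has absolute value $\cos\theta\,(|G_1|\cos\theta+|G_2|\sin\theta)$, whose mean exceeds $E|N|$ for $0<\theta<\pi/4$.

**Remark 3.** We do not determine $c^*_{\alpha,q}$ for a given $q\ge4$. Also, $K^a$ has six facets when $q=4$, so the case of exactly four linear inequalities is not decided here.

## 5. Examples

We take the two models of Ciuperca (2012), with $X\sim\mathcal N(0,\sigma_X^2)$. The moment condition in (A2) holds because $X$ has all exponential moments. Assumption (A3) follows from the linear independence of the functions $e^{-bx}$ and $xe^{-bx}$, $b\in\mathbb R$.

### 5.1. Growth model

For $f(x;\beta)=b_1-e^{-b_2x}$, we have $q=2$ and $D\equiv1$. The linear-model table therefore gives asymptotic size exactly $\alpha$ on every compact convex $\Theta$ with nonempty interior.

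### 5.2. Compartmental model

Let $f(x;\beta)=\sum_{j\le q}b_je^{-b_jx}$, with $\Theta\subset\{0<b_1<\dots<b_q\}$. The coordinates of $A$ are $(1+b_j^2\sigma_X^2)\exp(b_j^2\sigma_X^2/2)>0$.

With two or three compartments, the interior critical values are uniformly valid for every admissible $\Theta$. For $\gamma=0$, $T=\infty$ and $\alpha=0.05$ they never exceed $c_\alpha(1)\approx2.24$, whereas the value tabulated in Ciuperca (2012) for two compartments is $4.92$. With four compartments they fail for some $\Theta$, and $c_{\alpha,4}(\hat D_m)$ restores the level.

## 6. Proofs of the Theorems and Propositions

**Proof of Theorem 3.1.** We use drifting parameters, as is usual for asymptotic size (Andrews and Guggenberger, 2010). It suffices to show that every sequence $\beta_m\in\Theta$, indexed by an infinite set of integers, has a subsequence along which the difference tends to zero.

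By compactness we may assume $\beta_m\to\beta^*$. The maps $\Pi_{K_m(\beta_m)}$ are 1-Lipschitz and fix $0$. By the Arzelà–Ascoli theorem, we may also assume that they converge locally uniformly to a map $\Pi$. Put $\xi=A(\beta^*)^\top B(\beta^*)^{-1/2}\Pi(G)$. Then $S(\xi_m(\beta_m))\to S(\xi)$ almost surely.

By Lemma 7.2,
$$x_m:=\sqrt m\,\sigma^{-1}A(\beta_m)^\top(\hat\beta_m-\beta_m)\overset{\mathcal L}\longrightarrow\xi .$$
The function $S_m$ of Lemma 7.3 is independent of $x_m$. For bounded continuous $\chi$, Lemma 7.3(ii) gives $E\chi(S_m(x'_m))\to E\chi(S(x))$ for every deterministic sequence $x'_m\to x$. Conditioning on $x_m$ and using the extended continuous mapping theorem, we obtain $S_m(x_m)\to S(\xi)$ in law. Lemmas 7.2 and 7.3(i) now give
$$Z_\gamma(m)\overset{\mathcal L}\longrightarrow S(\xi)\quad\text{under }P_{\beta_m}.\tag{2}$$
The law of $S(\xi)$ has no atom, by Lemma 7.1. Both $c(\hat D_m)$ and $c(D(\beta_m))$ tend to $c(D(\beta^*))$. Hence the two terms in the theorem have the same limit. ∎

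**Proof of Theorem 3.2.** Take $e$ to be the first basis vector and put $n=q-1$. Write points as $(x,y)\in\mathbb R\times\mathbb R^n$, and let $\xi(x,y)$ be the first coordinate of $\Pi_K(x,y)$. Fix $s>0$ and set
$$\tau=P[\eta_q>s],\qquad \psi(y)=P[|\xi(N,y)|>s].$$
We must prove that
$$\int_{\mathbb R^n}(\psi(y)-\tau)\,e^{-\|y\|^2/2}\,dy\le0.\tag{3}$$
We shall cut $\mathbb R^n$ into rays normal to the section $K_0=\{y:(0,y)\in K\}$ and prove the inequality on each ray.

*Step 1: reduction to polytopes.* Let $K^{(l)}$ be the convex hull of $0$ and the first $l$ points of a dense sequence in $K$. By (1),
$$\|\Pi_{K^{(l)}}z-\Pi_Kz\|^2\le\operatorname{dist}(z,K^{(l)})^2-\operatorname{dist}(z,K)^2\to0 .$$
By Fatou's lemma we may therefore assume that $K$ is a polytope. Then $K_0$ is a polytope containing $0$.

*Step 2: points of $K_0$.* Let $y\in K_0$. Applying (1) with the test point $(0,y)$ gives $\xi^2\le x\xi$, so $|\xi|\le|x|$. Hence $\psi(y)\le2\bar\Phi(s)\le\tau$, by Lemma 7.4.

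*Step 3: a bound along each normal ray.* Let $y_0\in K_0$, and let $u$ be an outer unit normal to $K_0$ at $y_0$. Write $K=\{(x,y):\alpha_ix+\nu_i^\top y\le h_i\text{ for all }i\}$, with finitely many inequalities. By Farkas' lemma, $u$ is a nonnegative combination of the $\nu_i$ for which $\nu_i^\top y_0=h_i$. The same combination of the inequalities yields $a\in\mathbb R$ such that
$$u^\top(y'-y_0)\le ax'\qquad\text{for all }(x',y')\in K.\tag{4}$$
Reflecting the first coordinate does not change $\psi$, so we may assume $a\ge0$.

Let $\rho>0$. Write $\Pi_K(x,y_0+\rho u)=(\xi,y_0+w)$ and put $v=u^\top w$. Inequality (1) with the test point $(0,y_0)$, together with (4), gives
$$\xi^2+v^2\le\xi^2+\|w\|^2\le x\xi+\rho v,\qquad v\le a\xi .$$
Define $H(\rho)=\max_{0\le b\le a}(b\rho-b^2s)$, and put $b=v/\xi$ when $\xi\ne0$.

- If $\xi>s$, then $b\le a$ and $x\ge\xi(1+b^2)-b\rho>s-(b\rho-b^2s)\ge s-H(\rho)$. For $b<0$, the last step uses $b\rho-b^2s<0\le H(\rho)$.
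- If $\xi<-s$, then $b\ge a$ and $x\le\xi(1+b^2)-b\rho<-s-a^2s-a\rho$.

Thus $|\xi|\le s$ whenever $x$ belongs to
$$I(\rho)=[-s-a^2s-a\rho,\ s-H(\rho)].\tag{5}$$
Consequently $\psi(y_0+\rho u)\le Q(\rho):=P[N\notin I(\rho)]$.

*Step 4: integration.* Partition $\mathbb R^n$ according to the face $\mathcal F$ of $K_0$ whose relative interior contains $\Pi_{K_0}y$. The piece attached to $\mathcal F$ is the orthogonal sum of this relative interior and the normal cone of $\mathcal F$. Put $j=n-\dim\mathcal F$. The case $j=0$ is covered by Step 2.

For $1\le j\le n$, write $y=y_0+\rho u$, using polar coordinates in the normal cone. Lebesgue measure becomes $\rho^{j-1}d\rho\,du\,dy_0$, and
$$\rho^{j-1}e^{-\|y\|^2/2}=e^{-\|y_0\|^2/2}\,\ell(\rho)\,\rho^{n-1}e^{-\rho^2/2},\qquad \ell(\rho)=\rho^{j-n}e^{-\rho\,u^\top y_0}.$$
Since $0\in K_0$, we have $u^\top y_0\ge0$. Hence $\ell$ is nonincreasing. By Step 3 and Lemma 7.5, for every $(y_0,u)$,
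$$\int_0^\infty\big(\psi(y_0+\rho u)-\tau\big)\,\ell(\rho)\,\rho^{n-1}e^{-\rho^2/2}\,d\rho\le0 .$$
Integrating over $(y_0,u)$ and summing over the faces gives (3). ∎

**Proof of Corollary 3.1.** Let $L=\ker R$ and $K'=K\cap L^\perp$, so that $K=K'+L$. Decompose $v=v'+v''$ and $G=G'+G''$ along $L^\perp\oplus L$. Then
$$v^\top\Pi_KG=v'^\top\Pi_{K'}G'+v''^\top G'',$$
and the two terms are independent. Embed $L^\perp$ isometrically in $\mathbb R^3$. Theorem 3.2 shows that $|v'^\top\Pi_{K'}G'|$ is stochastically at most $|v'^\top G'|$. The result follows because $x\mapsto P[|x+v''^\top G''|\le s]$ is even and nonincreasing in $|x|$. ∎

**Proof of Theorem 3.3.** We begin with (ii). By compactness, it is enough to consider $\beta_m\to\beta^*$ in $\Theta_0$. For large $m$, the set $K_m(\beta_m)$ coincides with a three-constrained set $K'_m\ni0$ on a ball centred at $0$ whose radius tends to infinity. Projection onto a convex set containing $0$ does not increase the norm. So the projections of $G$ onto these two sets agree whenever $G$ lies in that ball.

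Put $D_m=D(\beta_m)$. Since $F(c,\cdot)$ is even and nonincreasing in $|x|$, Corollary 3.1 gives
$$E\,F\big(c_\alpha(D_m),\xi_m(\beta_m)\big)\ge E\,F\big(c_\alpha(D_m),D_mN\big)-o(1)=1-\alpha-o(1).$$
Theorem 3.1 completes the proof of (ii).

For (i), take $\Theta_0=\Theta$ and note that the rejection probability tends to $\alpha$ at any fixed interior point. The last assertion follows from $c_\alpha(\hat D_m)\le c_\alpha(1)$. ∎

**Proof of Proposition 4.1.** Put $n=q-1\ge3$ and, for fixed $y\in\mathbb R^n$, let $\Lambda(t)=\sum_j(|y_j|-\sqrt a-at)_+$. The first coordinate $\xi$ of $\Pi_{K^a}(x,y)$ minimises the strictly convex function
$$t\mapsto(x-t)^2+\sum_j(|y_j|-\sqrt a-at)_+^2,\qquad t\ge-a^{-1/2},$$
whose derivative is $2(t-x-a\Lambda(t))$. Hence, for $0<s<a^{-1/2}$,
$$|\xi|\le s\iff -s-a\Lambda(-s)\le x\le s-a\Lambda(s).$$
This interval has centre $-a\lambda_1$ and half-length $s+a^2\lambda_2$, where
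$$\lambda_1=\frac{\Lambda(s)+\Lambda(-s)}2\in[0,\|y\|_1],\qquad \lambda_2=\frac{\Lambda(-s)-\Lambda(s)}{2a}\in[0,ns].$$
If no coordinate of $y$ vanishes, then $\lambda_1\to\|y\|_1$ and $\lambda_2\to ns$ as $a\to0$.

By Taylor's formula, for $u\in\mathbb R$ and $d\ge0$,
$$P[|N-u|\le s+d]-P[|N|\le s]=2\varphi(s)d-s\varphi(s)u^2+O(d^2+|u|d+|u|^3).$$
Set $\Delta_a(s)=P[|\xi^a|\le s]-P[|N|\le s]$. For a standard Gaussian $y$, we have $E\|y\|_1^2=n+2n(n-1)/\pi$. Dominated convergence gives
$$\lim_{a\to0}\frac{\Delta_a(s)}{a^2}=s\varphi(s)\big(2n-E\|y\|_1^2\big)=n\,s\varphi(s)\Big(1-\frac{2(n-1)}\pi\Big)<0.\tag{6}$$
This proves the first assertion.

Among intervals of a given length, the centred one has the largest Gaussian measure. So $\Delta_a(s)\le2na^2s\varphi(s)\le na^2$ for $s<a^{-1/2}$. For $s\ge a^{-1/2}$, we have $\Delta_a(s)\le P[N^4>a^{-2}]\le3a^2\le na^2$.

Write $h(x)=\mu([|x|,\infty))$, where $\mu$ is a nonzero finite measure on $(0,\infty)$. Then $Eh(\xi^a)-Eh(N)=\int\Delta_a\,d\mu$. The bound $\Delta_a\le na^2$, the reverse Fatou lemma and (6) give $\limsup_{a\to0}a^{-2}\int\Delta_a\,d\mu<0$. ∎

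**Proof of Theorem 4.1.** Since $A$ is continuous, there is an interior point $\beta^*$ with $D=D(\beta^*)>0$. Put $B=B(\beta^*)$, and choose orthonormal coordinates in which $B^{-1/2}A(\beta^*)=(D,0,\dots,0)$. By Lemma 7.1, Proposition 4.1 applies to $h(x)=F(c_\alpha(D),Dx)$. We can thus fix $a>0$ such that
$$P[S(D\xi^a)>c_\alpha(D)]>\alpha.\tag{7}$$

Let $C_r=\{(x,y):\max_j|y_j|\le ax,\ x\le r\}$ and $w=(a^{-1/2},0,\dots,0)$, so that $K^a=C_\infty-w$. For small $r>0$, the polytope $\Theta'=\beta^*+B^{-1/2}C_r$ lies in $\Theta$. For large $m$ it contains $\beta_m=\beta^*+\sigma m^{-1/2}B^{-1/2}w$. In the model with parameter set $\Theta'$,
$$K_m(\beta_m)=B(\beta_m)^{1/2}B^{-1/2}\big(C_{r\sqrt m/\sigma}-w\big).$$
Every point of $K^a$ is a limit of points of these sets, and every cluster point of such points lies in $K^a$. Passing to the limit in (1) shows that $\Pi_{K_m(\beta_m)}\to\Pi_{K^a}$. By (2), $Z_\gamma(m)\to S(D\xi^a)$ in law under $P_{\beta_m}$. Since $c_\alpha(\hat D_m)\to c_\alpha(D)$, the theorem follows from (7). ∎

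**Proof of Theorem 4.2.** (i) By Theorem 3.2 and Lemma 7.1, $EF(c,\xi_m(\beta))\ge EF(c,D(\beta)\eta_q)$ for all $c$, $m$ and $\beta$. Apply Theorem 3.1 with the function $c_{\alpha,q}$.

(ii) The upper bounds follow from (i) and Theorem 3.3. For the lower bounds, consider
$$f(x;\beta)=b_1+b_2x_1+\dots+b_qx_{q-1},\qquad X\sim\mathcal N(0,I_{q-1}).\tag{8}$$
Here $B=I_q$, $A=(1,0,\dots,0)$ and $D=1$. An interior parameter gives $c^*_{\alpha,q}\ge c_\alpha(1)$. For $q\ge4$, the preceding proof gives a sequence along which $Z_\gamma(m)\to S(\xi^a)$ in law. By (7), $P[S(\xi^a)>c]>\alpha$ for some $c>c_\alpha(1)$. Hence $c^*_{\alpha,q}>c_\alpha(1)$.

(iii) In model (8), let $\Theta$ be the intersection of the unit ball with the circular cone $\{(x,y):\|y\|\le x\}$, and take $\beta=0$. By (2), $Z_\gamma(m)\to S(\zeta_q)$ in law, where $\zeta_q$ is the first coordinate of the projection of $G$ onto this cone:
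$$\zeta_q=\max\{G_1,\ (G_1+R_q)/2,\ 0\},\qquad R_q=(G_2^2+\dots+G_q^2)^{1/2}.$$
Thus $c^*_{\alpha,q}$ lies between the $(1-\alpha)$ quantiles of $S(\zeta_q)$ and $S(\eta_q)$.

As $q\to\infty$, both $\zeta_q$ and $\eta_q$ equal $(G_1+R_q)/2+o_P(1)$, and $R_q-\sqrt q\to\mathcal N(0,1/2)$ in law. Therefore $\zeta_q-\sqrt q/2$ and $\eta_q-\sqrt q/2$ both converge in law to $\mathcal N(0,3/8)$.

On $(0,T)$, the function $t/g(t)$ increases strictly to $\kappa$, and $W/g$ is almost surely bounded. As $x\to+\infty$, the supremum defining $S(x)$ is therefore determined by values of $t$ approaching $T$. This gives $S(x)-\kappa x\to-W(T)/g(T)$ almost surely, where the limit is read as $0$ if $T=\infty$. This limit is centred normal with variance $\kappa^2/T$, and it is independent of $G$.

So $S(\zeta_q)-\kappa\sqrt q/2$ and $S(\eta_q)-\kappa\sqrt q/2$ both converge in law to $\mathcal N(0,\kappa^2(3/8+1/T))$. Their quantiles converge accordingly. ∎

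## 7. Appendix

### 7.1. Lemmas for Theorem 3.1

We use four classical facts.

- If $V$ is a centred Gaussian vector, $v$ a fixed vector and $C$ a symmetric convex set, then $P[V-xv\in C]$ is even in $x$ and nonincreasing in $|x|$ (Anderson, 1955).
- In the same setting, $c\mapsto P[V-v\in cC]$ is log-concave on $(0,\infty)$ (Prékopa, 1973).
- The strong law of large numbers holds uniformly over a compact parameter set, for functions that are continuous in the parameter and have an integrable envelope (Jennrich, 1969).
- If the $V_i$ are independent and centred with variances at most $\omega^2$, and $b_k>0$ is nondecreasing, then (Hájek and Rényi, 1955)
$$P\Big[\sup_{k\ge k_0}b_k^{-1}\Big|\sum_{i\le k}V_i\Big|>\lambda\Big]\le\frac{\omega^2}{\lambda^2}\Big(\frac{k_0}{b_{k_0}^2}+\sum_{k>k_0}\frac1{b_k^2}\Big).\tag{9}$$

**Lemma 7.1.** *The function $S$ is finite and 1-Lipschitz. The function $F(c,\cdot)$ is even, continuous and nonincreasing in $|x|$, and it vanishes at infinity. For every random variable $\xi$ independent of $W$, the distribution function of $S(\xi)$ is continuous, and it is strictly increasing where it is positive.*

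**Proof.** Almost surely, $W(t)/g(t)\to0$ at $0$ and at $\infty$. Also $t\le g(t)\le1+t$. This gives the first assertion, and moreover $S(x)\ge\kappa|x|-S(0)$.

Apply the results of Anderson and Prékopa to finitely many values of $t$ and pass to the limit. We find that $F$ is even and nonincreasing in $|x|$, and log-concave in $c$. Since $F(c,x)<1$ and $F(c,x)\to1$ as $c\to\infty$, log-concavity forces $F(\cdot,x)$ to be strictly increasing where it is positive.

Next we show that $S(x)$ has no atom. The supremum is almost surely attained at a finite $t\in(0,T]$. For $T<\infty$ this is clear. For $T=\infty$, the ratio tends to $|x|$ at infinity, and it exceeds $|x|$ somewhere because $W$ is unbounded in both directions.

Write $W(t)=W^\circ(t)+W(1)\min(t,1)$, where $W^\circ$ is independent of $W(1)$. Given $W^\circ$, the quantity $(W(t)-xt)/g(t)$ is strictly increasing in $W(1)$ for each $t>0$. So at most one value of $W(1)$ gives an attained maximum equal to $c$, and at most one gives an attained minimum equal to $-c$. Hence $P[S(x)=c]=0$.

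Continuity of $F(c,\cdot)$ now follows from the Lipschitz property. The assertions on $S(\xi)$ follow by integrating over $\xi$. ∎

In the next two lemmas, $\beta_m\to\beta^*$ in $\Theta$ and $Y_i=f(X_i;\beta_m)+\varepsilon_i$.

**Lemma 7.2.** *We have $\hat\sigma_m\to\sigma$ and $\hat D_m\to D(\beta^*)$ in probability. Moreover, there are random vectors $\tilde G_m$ converging in law to $G$ such that*
$$U_m:=\sqrt m\,\sigma^{-1}B(\beta_m)^{1/2}(\hat\beta_m-\beta_m)=\Pi_{K_m(\beta_m)}\tilde G_m .$$

**Proof.** Let $L_m(b)=(2m)^{-1}\sum_{i\le m}[Y_i-f(X_i;b)]^2$. By (A2), $|f(X;b)-f(X;b')|\le M(X)\|b-b'\|$. The uniform law of large numbers on $\Theta\times\Theta$ then gives, uniformly in $b$,
$$2L_m(b)\to\sigma^2+E[f(X;\beta^*)-f(X;b)]^2 .$$
By (A3), $\hat\beta_m\to\beta^*$, and so $\hat\sigma_m\to\sigma$. The uniform law for $\dot f$ and $\dot f\dot f^\top$ gives $\hat D_m\to D(\beta^*)$.

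The Hessian of $L_m$ at $b$ is
$$\frac1m\sum_{i\le m}\Big(\dot f(X_i;b)\dot f(X_i;b)^\top-\varepsilon_i\ddot f(X_i;b)-[f(X_i;\beta_m)-f(X_i;b)]\ddot f(X_i;b)\Big).$$
The first two averages converge uniformly to $B(b)$ and $0$. The third has norm at most $\|b-\beta_m\|\,m^{-1}\sum_{i\le m}M(X_i)^2$. Let $\bar B_m$ be the mean of the Hessian over the segment $[\beta_m,\hat\beta_m]$. Then $J_m=B(\beta_m)^{-1/2}\bar B_mB(\beta_m)^{-1/2}\to I_q$.

Put $V_m=\sigma^{-1}B(\beta_m)^{-1/2}m^{-1/2}\sum_{i\le m}\dot f(X_i;\beta_m)\varepsilon_i$. Replacing $\beta_m$ by $\beta^*$ changes $V_m$ by $o(1)$ in $L^2$, so $V_m\to G$ in law.

Since $\Theta$ is convex, $\nabla L_m(\hat\beta_m)^\top(b-\hat\beta_m)\ge0$ for all $b\in\Theta$. After rescaling, this reads
$$(V_m-J_mU_m)^\top(w-U_m)\le0\qquad\text{for all }w\in K_m(\beta_m).$$
Taking $w=0$ gives $U_m=O_P(1)$. By (1), the lemma holds with $\tilde G_m=V_m+(I_q-J_m)U_m$. ∎

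**Lemma 7.3.** *Put $W_m(k/m)=\sigma^{-1}m^{-1/2}\sum_{i=m+1}^{m+k}\varepsilon_i$ and*
$$S_m(x)=\sup_{1\le k\le T_m}\frac{|W_m(k/m)-xk/m|}{g(k/m)} .$$
*(i) With $x_m=\sqrt m\,\sigma^{-1}A(\beta_m)^\top(\hat\beta_m-\beta_m)$, we have $\hat\sigma_mZ_\gamma(m)/\sigma=S_m(x_m)+o_P(1)$.*

*(ii) For every deterministic sequence $x'_m\to x$, we have $S_m(x'_m)\to S(x)$ in law.*

**Proof.** (i) Let $\delta_m=\hat\beta_m-\beta_m$, which is $O_P(m^{-1/2})$ by Lemma 7.2. With all sums taken over $m<i\le m+k$, Taylor's formula gives
$$\Big|\sum\hat\varepsilon_i-\sum\varepsilon_i+kA(\beta_m)^\top\delta_m\Big|\le\|\delta_m\|\,\Big\|\sum\big(\dot f(X_i;\beta_m)-A(\beta_m)\big)\Big\|+\frac{\|\delta_m\|^2}2\sum M(X_i).$$
Divide by $b_k=\sqrt m\,g(k/m)$. Since $\sum_kb_k^{-2}\le\int_0^\infty g^{-2}<\infty$, inequality (9) shows that the first term is $O_P(m^{-1/2})$, uniformly in $k$. The same holds for the second term, because $b_k\ge k/\sqrt m$ and $\sup_kk^{-1}\sum M(X_i)=O_P(1)$.

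(ii) As $S_m$ is 1-Lipschitz, we may take $x'_m=x$. Let $0<t_0<\min(t_1,T)$ with $t_1<\infty$. By Donsker's theorem, the convergence holds when both suprema are restricted to $[t_0,t_1]$. By (9),
$$P\Big[\max_{k\le t_0m}\frac{|W_m(k/m)|}{g(k/m)}>\lambda\Big]\le\frac1{\lambda^2}\int_0^{t_0}g^{-2},\qquad P\Big[\sup_{k\ge t_1m}\frac{|W_m(k/m)|}{g(k/m)}>\lambda\Big]\le\frac2{\lambda^2t_1}.$$
Also, $t/g(t)$ tends to $0$ at $0$ and to $1$ at $\infty$. Hence the restriction changes $S_m(x)$ by an amount that tends to $0$ in probability when first $m\to\infty$ and then $t_0\to0$, $t_1\to\infty$. The restricted version of $S(x)$ increases to $S(x)$, and the result follows. ∎

### 7.2. Lemmas for Theorem 3.2

Fix $q=n+1\ge3$, $s>0$ and $a\ge0$. Recall that $\tau=P[\eta_q>s]$ and $Q(\rho)=P[N\notin I(\rho)]$, with $I(\rho)$ given by (5).

**Lemma 7.4.** *We have $\int_0^\infty(Q(\rho)-\tau)\rho^{n-1}e^{-\rho^2/2}\,d\rho\le0$. In particular, taking $a=0$, we get $2\bar\Phi(s)\le\tau$.*

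**Proof.** Write $G_1=r\cos\phi$ and $\|(G_2,\dots,G_q)\|=r\sin\phi$, with $\phi\in[0,\pi]$. The claim is that
$$P[r\cos\phi\in I(r\sin\phi)]\ge P[\eta_q\le s].$$
We prove this conditionally on $r$.

Put $\lambda=s/r$ and $a=\tan\theta$, with $0\le\theta<\pi/2$. Substitute $b=\tan\omega$ in the definition of $H$. The condition $r\cos\phi\in I(r\sin\phi)$ becomes
$$\cos\theta\cos(\phi-\theta)\ge-\lambda\quad\text{and}\quad\max_{0\le\omega\le\theta}\cos\omega\cos(\phi-\omega)\le\lambda.\tag{10}$$
If $\lambda\ge1$, this holds for all $\phi$. If $\lambda<1$, we show that (10) holds when $\cos\phi$ lies in a certain subinterval of $[-1,1]$ of length $2\lambda$. We use the identity
$$2\cos\omega\cos(\phi-\omega)=\cos\phi+\cos(\phi-2\omega).$$

*Case $\lambda\ge\cos^2\theta$.* Since $|\phi-\theta|\le\pi-\theta$, we have $\cos(\phi-\theta)\ge-\cos\theta$. So the first condition in (10) always holds. By the identity, the second holds when $\cos\phi\in[-1,2\lambda-1]$.

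*Case $\lambda<\cos^2\theta$.* Put $\delta=\arcsin(\lambda/\cos\theta)<\pi/2-\theta$, and let
$$\phi\in[\theta+\pi/2-\delta,\ \theta+\pi/2+\delta]\subset[2\theta,\pi].$$
For $0\le\omega\le\theta$ we have $0\le\phi-2\theta\le\phi-2\omega\le\pi$, so the maximum in (10) is attained at $\omega=\theta$. Also $|\cos\theta\cos(\phi-\theta)|\le\cos\theta\sin\delta=\lambda$. Thus (10) holds. The corresponding values of $\cos\phi$ form an interval of length $2\cos\theta\sin\delta=2\lambda$.

Given $r$, the density of $\cos\phi$ is proportional to $(1-t^2)^{(q-3)/2}$ on $[-1,1]$. Because $q\ge3$, this is nonincreasing in $|t|$. So every subinterval of length $2\lambda$ is at least as probable as $[-1,2\lambda-1]$. Finally, $\cos\phi\le2\lambda-1$ is exactly the event $\eta_q\le s$. ∎

**Lemma 7.5.** *Let $\ell\ge0$ be nonincreasing on $(0,\infty)$, with $\ell(\rho)\rho^{n-1}e^{-\rho^2/2}$ integrable. Then*
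$$\int_0^\infty(Q(\rho)-\tau)\,\ell(\rho)\,\rho^{n-1}e^{-\rho^2/2}\,d\rho\le0 .$$

**Proof.** If $a=0$, then $Q\equiv2\bar\Phi(s)\le\tau$ and there is nothing to prove. Let $a>0$. Then
$$Q(\rho)=\bar\Phi(s-H(\rho))+\bar\Phi(s+a^2s+a\rho),\qquad H'(\rho)=\min\{\rho/(2s),\,a\}.$$
Thus $Q'=H'\varphi(s-H)-a\varphi(s+a^2s+a\rho)$. For $\rho>0$, this has the sign of
$$\log\frac{H'(\rho)}a+\frac12\big(2s+a^2s+a\rho-H(\rho)\big)\big(a^2s+a\rho+H(\rho)\big).$$
The first term is nondecreasing. Since $H(0)=0$ and $0\le H'\le a$, both factors in the second term are positive and nondecreasing. Hence $Q$ is first nonincreasing and then nondecreasing.

Moreover, $Q(0)<2\bar\Phi(s)\le\tau<1=Q(\infty)$. So there is $\rho_0\in(0,\infty)$ such that $Q\le\tau$ on $(0,\rho_0)$ and $Q\ge\tau$ on $(\rho_0,\infty)$. It follows that $(Q(\rho)-\tau)\ell(\rho)\le(Q(\rho)-\tau)\ell(\rho_0)$ for all $\rho>0$. Integrating and applying Lemma 7.4 completes the proof. ∎
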